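# Deciding Whether Two Wrappers Extract the Same Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The view that a wrapper takes of a document is a set of tuples of strings. Two wrappers can have the same view of every document although they find their strings in different places. We ask whether this can be tested. For island wrappers with regular anchor languages, and for arbitrary regular wrappers (document spanners), inclusion and equality of views are shown to be PSPACE-complete. The number of extracted fields is part of the input, and fields may overlap. Moreover, two different views always differ on a document of singly exponential length.

## 1 Motivation

Grieser, Jantke, Lange, and Thomas [7] separate two aspects of information extraction. A *semantics* says which tuples of strings a document contains, and an *interpretation* says where they are located. Their learner receives both, but it is judged on the semantics alone: its final wrapper is correct if it has the same *view* of every document as the target.

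Can one decide whether two given wrappers have the same view? This is what it takes to check a hypothesis against a target, or to confirm that replacing a wrapper will never change the extracted tables.

Subsequent work on this framework concerns expressiveness and learnability (cf. [8, 14]). The theory of document spanners does study equivalence, but it compares positions. We have not found the question about strings in either line of work.

## 2 Introduction

Consider the island wrappers in Figure 1, over the alphabet $\{a,b\}$. Each extracts a nonempty string that lies between a left and a right anchor and contains no right anchor.

| | left anchors | right anchors |
|---|---|---|
| $S_1$ | $b$ | $b,\ aa$ |
| $S_2$ | $b,\ baba$ | $b,\ aa$ |

Figure 1.

Only the string $a$ can be extracted. In the document $ababaaba$, the wrapper $S_2$ marks the sixth letter and $S_1$ does not. Yet their views always agree, since $S_1$ finds an $a$ inside the anchor $baba$ whenever $S_2$ uses that anchor.

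For wrappers given by regular expressions with brackets around the fields, the two locations may be arbitrarily far apart: compare $[a^+]a^*$ with $a^*[a^+]$. Several fields also interact. The wrapper $\Sigma^*b\,[_1a^+]_1\,[_2a^+]_2\,b\Sigma^*$ extracts $(a^j,a^k)$ exactly when the document contains $ba^{j+k}b$.

The closest earlier results are the following.

- When positions are compared, inclusion of regular spanners [4] is PSPACE-complete, and it is in NL for suitably deterministic automata [3, 15].
- With string equality tests, inclusion of spanners is undecidable [6]. The decidable case in [16] requires the positions of the repeated strings to be part of the output.
- An island wrapper with regular anchors defines a rational transduction. Equivalence of such transductions is undecidable in general [9] and decidable in the finite-valued case [2]. Wrappers are usually not finite-valued.
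- Havlena, Hečko, Holík, and Lengál [11] decide whether one string term can fail to occur in another under regular constraints. Two of their ideas reappear below: a sufficiently varied string can be made to match only itself, and periodic strings can be handled by Presburger arithmetic. In our problem the strings do occur. What must be excluded are their joint placements in a regular context.

We show that comparing strings has the same complexity, for nondeterministic automata, as comparing positions. Section 3 proves this for regular wrappers. Section 4 treats island wrappers, whose negated predicates need an additional argument.

## 3 Regular Wrappers and Their Views

After stating the results, we introduce a relaxed kind of counterexample. It is used first to bound the length of a counterexample and then to search for one.

### 3.1 Regular Wrappers

A document $D=a_1\cdots a_\ell\in\Sigma^+$ has positions $0,\dots,\ell$, and $D[s,t]=a_{s+1}\cdots a_t$. A *marking* $M$ of arity $n\ge1$ assigns to each *field* $i\in\{1,\dots,n\}$ a span $[\sigma_i,\tau_i]$. Spans may be empty and may overlap. The *content* of $M$ is the tuple of words $v_i=D[\sigma_i,\tau_i]$. An *encoding* of $(D,M)$ is obtained by inserting a bracket $[_i$ at $\sigma_i$ and, after it, a bracket $]_i$ at $\tau_i$, for each $i$.

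**Definition 1** *A regular wrapper is a nondeterministic finite automaton $P$ that accepts only encodings of a fixed arity. It accepts $(D,M)$ if it accepts some encoding of $(D,M)$. The set $view(P,D)$ consists of the contents of the accepted markings of $D$.*

These are the functional automata for regular spanners (cf. [3, 4]). We remove useless states, so that each state determines which brackets have been read on the way to it.

**Definition 2** *We write $P\sqsubseteq Q$ if $view(P,D)\subseteq view(Q,D)$ for all $D$. A counterexample is a pair $(D,M)$ accepted by $P$ such that $Q$ accepts no marking of $D$ with the same content.*

From now on, $P$ and $Q$ have arity $n$ and together have $q$ states.

**Theorem 1** *If $P\not\sqsubseteq Q$, then there is a counterexample of length $2^{O(n^3q^2)}$.*

**Theorem 2** *Inclusion and equality of views are PSPACE-complete for regular wrappers. They are PSPACE-hard already for deterministic automata of arity $1$.*

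For $u\in\Sigma^*$, let $\delta_u$ be the Boolean transition matrix of $u$ in the disjoint union of $P$ and $Q$. Call a set of states *simultaneous* if all its members are reachable from initial states by paths that read the same letters, brackets being disregarded. We work with any integer $N$ that has two properties.

- **(N1)** For every word $p$ there is an $\omega$ with $1\le\omega\le N$ and $\delta_{p^\omega}=\delta_{p^{2\omega}}$.
- **(N2)** There are at most $N$ simultaneous sets.

Since there are only $2^{q^2}$ matrices, $N=2^{q^2}$ always works.

A word has *period* $\pi$ if any two of its letters at distance $\pi$ agree. By the theorem of Fine and Wilf [5], a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Two words are *incomparable* if neither is a prefix of the other.

### 3.2 Relaxed Counterexamples

**Definition 3** *Let $J$ be a set of fields. A pair $(D,M)$ accepted by $P$ is a $J$-counterexample if $Q$ accepts no marking of $D$ that has the same content as $M$ and has the same spans as $M$ outside $J$.*

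If the content of each field outside $J$ occurs only once in $D$, then a $J$-counterexample is a counterexample. The first lemma shows that second occurrences are rare.

**Lemma 1** *For words $x,y$ and $k\ge1$, at most $|xy|$ words $z$ of length $k$ occur more than once in $xzy$.*

*Proof.* A second occurrence is displaced by some $d\ne0$ with $-|x|\le d\le|y|$. Every letter of the displayed $z$ then equals the letter $d$ places further on. Repeating this step eventually leads into $x$ or $y$. Hence $d$ determines $z$. □

Fix $J$, words $v_i$ for $i\in J$, and spans for the other fields. A *trial* on $D[0,t]$ is a path of $Q$ from an initial state that reads $D[0,t]$, with brackets at positions less than $t$, subject to two conditions.

1. The brackets of fields outside $J$ are read exactly where prescribed.
2. If $i\in J$ and both brackets of $i$ have been read, the letters between them spell $v_i$. If only $[_i$ has been read, the subsequent letters spell a prefix of $v_i$. In this case $i$ is *open* at $t$.

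The *configuration* of a trial consists of its state and the lengths of the prefixes read for its open fields. Together with $t$, it determines the possible continuations. A configuration without open fields is *quiet*, and is just a state. A trial on all of $D$ is *accepting* if it can read its remaining brackets at the last position, respecting the two conditions, and reach a final state.

There may be very many sets of configurations. The next lemma gives short descriptions of those that occur.

**Lemma 2** *Let $I\subseteq J$ and let $t$ be a position. There are positions $t=t_0\ge t_1\ge\dots\ge t_n$ such that each $D[t_{j+1},t_j]$ is empty or a prefix of some $v_i$ with $i\in I$, and every trial on $D[0,t]$ has, at some $t_j$, no open field from $I$.*

*Proof.* Only fields in $I$ are considered. Let $t_1$ be least such that $D[t_1,t]$ is empty or a prefix of some $v_i$. For $j\ge1$, let $t_{j+1}$ be the least $\sigma$ such that $D[\sigma,\tau]=v_i$ for some $i$ and some $\tau$ with $\sigma\le t_j\le\tau\le t$. If there is none, let $t_{j+1}=t_j$.

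A field open at $t_0$ was opened at or after $t_1$. A field open at $t_j$, where $j\ge1$, was opened before $t_1$. It is therefore closed before $t$, and so it was opened at or after $t_{j+1}$. Thus no field is open at $t_j$ for two different indices $j$. There are $n+1$ indices and at most $n$ fields. □

### 3.3 Shortest Counterexamples

Let $(D,M)$ be a counterexample of minimum length $\ell$, with content $(v_1,\dots,v_n)$. We may assume $\ell\ge2$. Put

$$\kappa=\lceil\log_2\ell\rceil,\qquad \gamma=8n+4,\qquad G=4n\kappa\gamma^{2n+1}N,$$
$$E=2G,\qquad C=G^{3n+5},\qquad \Lambda=C^{n+1}.$$

The endpoints of the spans cut $D$ into at most $2n+1$ nonempty *pieces*. Fix a piece $z$, write $D=xzy$, and let $J$ be the set of fields whose spans do not contain this piece. When $z$ is replaced by another nonempty word, we adjust $M$ in the obvious way. The fields in $J$ keep their contents. Let $Z$ be the set of replacements that give $J$-counterexamples. In particular, $z\in Z$.

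**Lemma 3** *Fewer than $\ell^2$ words in $Z$ are shorter than $z$.*

*Proof.* Such a word $z'$ must occur twice in $xz'y$. Otherwise the content of each field outside $J$ would occur only once, and we would have a shorter counterexample. Apply Lemma 1 to each length. □

We show that $Z$ violates this bound unless $z$ consists mostly of a few periodic blocks.

A *repetition* is a factor $aub$, with letters $a,b$, together with a period $\pi\le|u|/2$ of $u$ that is a period of neither $au$ nor $ub$. Its *exponent* is $|u|/\pi$.

**Lemma 4** *Let $z_1aubz_2\in Z$, where $aub$ is a repetition of exponent $\eta\ge G$. There are at least $\eta/G$ proper prefixes $u'$ of $u$ such that $z_1au'bz_2\in Z$ and the words $u'b$ are pairwise incomparable.*

*Proof.* Let $p$ be the prefix of $u$ of length $\pi$, and take $\omega$ from (N1). For each $i\in J$, record the lengths of the longest prefix and the longest suffix of $v_i$ with period $\pi$. At most $2n$ numbers are recorded. Hence, for some $\lambda=|u|\gamma^{-k}$ with $1\le k\le2n+1$, none lies in $(\lambda,\gamma\lambda]$. We have

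$$\lambda/(\omega\pi)\ \ge\ 4n\kappa\,\eta/G\ \ge\ 4.$$

A *candidate* is a prefix $u'$ of $u$ with

$$\gamma\lambda/4\le|u'|\le\gamma\lambda/2,\qquad |u'|\equiv|u|\pmod{\omega\pi}.$$

There are at least $4n\kappa\eta/G$ candidates. Each satisfies $\delta_{u'}=\delta_u$, so $P$ accepts the modified marked document. The words $u'b$ are pairwise incomparable because $b$ breaks the period. Say that $i\in J$ *covers* $u'$ if some occurrence of $v_i$ in $xz_1au'bz_2y$ contains the displayed factor $au'b$.

*Claim 1. A field covers at most $2\kappa$ candidates.*

We adapt the argument that bounds the delay in string matching (cf. [10]). For each candidate covered by $i$, write $u'b=ph$. Then $v_i$ has a prefix $gh$, where $g$ is a suffix of $xz_1ap$ that ends in $ap$. Different candidates give different $g$, since their words $h$ are incomparable. Order the pairs $(g_j,h_j)$ by the length of $g_j$. Each $g_j$ is both a prefix and a suffix of the later ones.

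In $v_i$, the final factor $ap$ of $g_{j+1}$ starts no earlier than the $j$-th candidate. It does not have period $\pi$, so it ends after that candidate. Thus $|g_jh_j|\le|g_{j+1}|$.

Suppose $|g_{j+2}|\le2|g_j|$. Then $g_{j+2}$ has the periods $|g_{j+2}|-|g_j|$ and $|g_{j+2}|-|g_{j+1}|$, both at most half its length. By Fine and Wilf, their difference is a period too. The words $h_j$ and $h_{j+1}$ occur in $g_{j+2}$ at exactly this distance, so they are comparable, a contradiction. The lengths therefore double every two steps. They lie between $2$ and $\ell$, which proves the claim.

*Claim 2. If no field covers $u'$, then $z_1au'bz_2\in Z$.*

Suppose there is an accepting trial on the modified document. Any span of a field $i\in J$ that meets $u'$ has an endpoint in $u'$. Assume it ends there and overlaps $u'$ in more than $\lambda$ letters. The longest suffix of $v_i$ with period $\pi$ is then longer than $\lambda$, hence longer than $\gamma\lambda>|u'|$. This suffix contains $ap$, which is impossible. The case of a span beginning in $u'$ is symmetric.

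So each of these spans meets $u'$ in an interval of length at most $\lambda$. As $|u'|\ge(2n+1)\lambda$, some interval of $u'$ of length at least $\lambda$ has its interior outside all of them. It contains $p^\omega$. Replacing this factor by a suitable power of $p^\omega$ restores $u$. It changes neither the transition matrix nor the content of any field in $J$. We obtain an accepting trial, contrary to $z_1aubz_2\in Z$.

The two claims leave at least $4n\kappa\eta/G-2n\kappa\ge\eta/G$ candidates. □

**Lemma 5** *Every factor of $z$ of length $\Lambda$ contains the $E$-th power of a nonempty word.*

*Proof.* Suppose the factor $w$ does not. Choose $B=C^k$, with $0\le k\le n$, such that no $|v_i|$ with $i\in J$ lies in $(B,CB]$. Call $i\in J$ *short* if $|v_i|\le B$, and *long* otherwise. Put

$$S=BG^{3n+1},\qquad R=nB+(2\kappa+1)(E+1)S,\qquad U=4(2n+1)R,\qquad K=EU.$$

Then $R\le G^2S$ and $3K\le G^2R\le CB\le\Lambda$.

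*Step 1: a region where no long field can begin or end.* Take an interval of length $U$ in $w$, at distance at least $K$ from both ends of $w$. For each long $i$, let $f_i$ be the factor of $v_i$ of length $K$ that ends $R$ letters before its end. Let $g_i$ be the factor of length $K$ that begins $R$ letters after its beginning.

At most one occurrence of $f_i$ ends in the interval. Indeed, two would give a factor of $w$ longer than $EU$ with a period at most $U$. Likewise, at most one occurrence of $g_i$ begins there. Choose a subinterval $[s-R,s+2R]$ that avoids these at most $2n$ positions.

For a word $u$ with $|u|\le R$, let $D_u=D[0,s]\,u\,D[s+R,\ell]$. If a long $v_i$ had an occurrence in $D_u$ ending in $[s,s+|u|]$, then $f_i$ would have one in $D$ ending in $[s-R,s]$. If it had one beginning in $[s,s+|u|]$, then $g_i$ would have one in $D$ beginning in $[s+R,s+2R]$. Both are excluded. An occurrence meeting $[s,s+|u|]$ must therefore contain $u$. Since $v_i$ is a factor of $D$, we conclude:

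$(*)$ If $u$ is not a factor of $D$, no occurrence of a long $v_i$ in $D_u$ meets $[s,s+|u|]$.

*Step 2: counting sets of configurations.* For $s\le t\le s+R$, let $Y_t$ be the set of states that $P$ reaches at $t$ under $M$. Let $F_t$ be the set of configurations of those trials on $D[0,t]$ in which no long field is open anywhere in $[s,t]$. No bracket of $M$ lies in the region. Hence $(Y_{t+1},F_{t+1})$ is obtained from $(Y_t,F_t)$ and the next letter by a function $\Delta$ that does not depend on $t$.

We claim that $(Y_t,F_t)$ takes at most $S$ values for $t\ge s+nB$. Apply Lemma 2 to the short fields. All the $t_j$ are at least $s$, and every trial counted in $F_t$ is quiet at one of them. Thus $F_t$ is determined by the words $D[t_{j+1},t_j]$ and by the $n+1$ sets of quiet configurations in the $F_{t_j}$. These sets and $Y_t$ are simultaneous, so together they have at most $N^{n+2}$ values.

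The word $D[t_1,t]$ has at most $nB+1$ values. Suppose $D[t_j,t]$ is given, where $j\ge1$. By the construction in Lemma 2, $D[t_{j+1},t_j]$ is empty, or arises from some $v_i$ by removing a suffix that is a prefix of $D[t_j,t]$. If $h'<h$ are the lengths of two such suffixes of $v_i$, the longer one has period $h-h'$. It is a factor of $w$, so $h'<(1-1/E)h$. There are consequently at most $n(E\kappa+2)+1\le G^2$ choices for $D[t_{j+1},t_j]$. The total is at most

$$(nB+1)\,G^{2(n-1)}N^{n+2}\le S.$$

*Step 3: deleting loops.* Divide $[s+nB,s+R]$ into $2\kappa+1$ cells of length $(E+1)S$. Among the first $S+1$ positions of each cell, two carry the same pair $(Y_t,F_t)$. We may keep or delete the factor between them. The two versions of the cell are incomparable, since otherwise the cell would have a suffix of length at least $ES$ with a period at most $S$.

Independent choices give $2^{2\kappa+1}\ge2\ell^2$ distinct nonempty words $u$. Under $\Delta$, each leads from $(Y_s,F_s)$ to $(Y_{s+R},F_{s+R})$. At least $\ell^2$ of them are not factors of $D$, and these are shorter than $R$.

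For each of these, $P$ accepts $D_u$ with the adjusted marking. By $(*)$, an accepting trial on $D_u$ would be in a configuration from $F_{s+R}$ at position $s+|u|$. Exchanging its initial part would give an accepting trial on $D$, which does not exist. So $Z$ contains at least $\ell^2$ words shorter than $z$, contradicting Lemma 3. □

**Lemma 6** *Every piece has at most $15$ disjoint factors, each with a period at most $\Lambda$, that together contain all but at most $\Lambda G^2\sqrt\ell$ of its letters.*

*Proof.* Suppose $z$ has disjoint repetitions with exponents $\eta_1,\eta_2,\dots\ge G$. Apply Lemma 4 to them from left to right. By incomparability, different sequences of choices give different words. Lemma 3 yields $\prod_j(\eta_j/G)<\ell^2$. So $z$ has fewer than $2\kappa$ disjoint repetitions of exponent at least $E$, and at most three of exponent at least $G\sqrt\ell$.

Write $z=f_1\cdots f_k$, where each $f_j$ is the longest prefix of the remaining word that has a period at most $\Lambda$. Then $|f_j|\ge\Lambda$ for $j<k$.

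Let $2\le j\le k-2$. Take a factor of $f_j$ with period $\pi\le\Lambda$ and length at least $2\pi$, and extend it maximally with this period. The extension cannot contain all of $f_{j-1}$ and the next letter, nor all of $f_{j+1}$ and the next letter. It therefore gives a repetition inside $f_{j-1}f_jf_{j+1}f_{j+2}$. Indices that are congruent modulo $4$ give disjoint repetitions.

By Lemma 5, each such $j$ gives a repetition of exponent at least $E$. Hence $k\le8\kappa+2$. If $|f_j|\ge\Lambda G\sqrt\ell$, it gives one of exponent at least $G\sqrt\ell$. Hence at most $12+3$ of all the $f_j$ are that long. The others have total length at most $(8\kappa+2)\Lambda G\sqrt\ell\le\Lambda G^2\sqrt\ell$. □

The remaining periodic blocks may be tied together by linear relations, as in Section 2. They have to be shortened simultaneously.

*Proof of Theorem 1.* Lemma 6 divides $D$ into $r=O(n)$ blocks, with boundaries $0=c_0<\dots<c_r=\ell$ that include all endpoints of $M$. Each block is either *fixed*, of length at most $\Lambda G^2\sqrt\ell$, or *periodic*, being a prefix of $p_jp_jp_j\cdots$ with $|p_j|\le\Lambda$. Take $\omega_j$ for $p_j$ from (N1), and put

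$$\mu=\prod_j\omega_j|p_j|,\qquad T=\lceil3\mu\Lambda G^2\sqrt\ell\,\rceil.$$

Then $\mu T\le\sqrt\ell\;G^{O(n^3)}$.

Now regard $c=(c_1,\dots,c_r)$ as a vector of integer variables. Fixed blocks keep their lengths, and periodic blocks may take any positive length. Such a vector defines a marked document $(D_c,M_c)$, whose endpoints $\sigma_i,\tau_i$ are among the $c_j$. It is a counterexample iff $P$ accepts it and there are no integers $d_1,\dots,d_n$ such that

- the spans $[\sigma_i-d_i,\tau_i-d_i]$ lie in $[0,c_r]$ and form a marking accepted by $Q$, and
- for all $t\ge0$ and all $i$ with $\sigma_i\le t<\tau_i$, the letters following positions $t$ and $t-d_i$ agree.

An *$(H,T)$-formula* is a Boolean combination of linear congruences modulo $\mu$ and inequalities

$$\xi-\xi'+f(c)\le b.$$

Here each of $\xi,\xi'$ is one of $0,t,d_1,\dots,d_n$, the absolute values of the coefficients of the integer linear form $f$ sum to at most $H$, and $|b|\le T$. The length of the formula is irrelevant.

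Our condition on $c$ can be written with $n+1$ quantifiers and $(2,T)$-formulas, for the following reasons. A letter is determined by its block and its offset in that block, and in a periodic block the offset matters only modulo $\mu$. Acceptance of a marking depends only on the order of its endpoints and on the matrices of the factors into which they cut the document. Each such matrix is a product of matrices of portions of blocks. Finally, the matrix of a portion of a periodic block is determined by its offset modulo $\mu$ and its length, and lengths of at least $2\mu$ matter only modulo $\mu$.

We eliminate the quantifiers by Cooper's method [1], treating $\forall$ as $\neg\exists\neg$. Consider $\exists\xi\,\varphi$, where $\varphi$ is an $(H,T')$-formula and $T'\ge\mu$. The range of $\xi$ is bounded below. If $\xi$ is the least solution, some inequality changes its truth value between $\xi-\mu$ and $\xi$. So $\xi=\xi'\pm f(c)+b'$, where $\xi'$ and $f$ come from that inequality and $|b'|\le T'+\mu$. Substituting all these terms and taking the disjunction gives an equivalent $(2H,3T')$-formula. In the end we obtain a $(2^{n+2},3^{n+1}T)$-formula in $c$ alone.

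The original vector satisfies this formula. Keep its residues $\rho$ modulo $\mu$ and the truth values of all inequalities. With $c=\rho+\mu u$, this gives a solvable integer system $Au\le\beta$ in $r$ unknowns, all of whose solutions describe counterexamples. The entries of $A$ and $\beta$ are bounded in absolute value by $2^{n+2}$ and $3^{n+3}T$, respectively.

A solvable integer system has an integer solution whose entries are bounded by $r+1$ times the largest absolute value of a subdeterminant of $[A\ \beta]$ (cf. [17, Theorem 17.1]). A subdeterminant uses the column $\beta$ at most once, so this bound is $2^{O(n^2)}T$. By the minimality of $\ell$,

$$\ell\le2^{O(n^2)}\mu T\le\sqrt\ell\;G^{O(n^3)}.$$

Since $\log G=O(\log N+n\log(n+1)+\log\kappa)$, it follows that

$$\log\ell=O\bigl(n^3(\log N+n\log(n+1))\bigr).\tag{1}$$

The automaton $P$ accepts a word with $2n$ brackets, and its states determine the brackets read. Thus $q>2n$. Taking $N=2^{q^2}$ proves the theorem. □

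### 3.4 Complexity

A counterexample may be too long to write down in polynomial space. The algorithm below identifies a piece by its rank when there are few possibilities for it. Pieces with many possibilities need not be chosen at all.

*Proof of Theorem 2.* By Savitch's theorem, it suffices for the upper bound to recognize $P\not\sqsubseteq Q$ in nondeterministic polynomial space. Guess a length $\ell$ within the bound (1) and a marking $M$, both in binary. This fixes the locations of $m\le2n+1$ pieces.

At any time, some pieces are *known*, meaning that we have a procedure computing their letters. Initially none is known. Let $J$ be the set of fields all of whose pieces are known, so that their contents $v_i$ are known too.

Let $\mathcal D$ be the following deterministic automaton on words of length $\ell$. Its state at position $t$ is $(t,Y_t,F_t)$, where $Y_t$ is the set of states reached by $P$ under $M$, and $F_t$ is the set of configurations of all trials. Inside a known piece, only the known letter is allowed. The automaton accepts if $P$ accepts and no trial is accepting. It thus accepts exactly the $J$-counterexamples with marking $M$ that agree with the known pieces.

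**Algorithm.** Repeat the following round.

1. Guess states of the current $\mathcal D$ at all piece boundaries, the first being initial and the last accepting. Let $Z_j$ be the set of words leading between the two states around piece $j$. Reject if some $Z_j$ is empty.
2. If $|Z_j|\ge m\ell$ for every unknown piece $j$, accept.
3. Otherwise choose an unknown piece $j$ with $|Z_j|<m\ell$ and guess $k$ with $1\le k\le|Z_j|$. Declare this piece known, with the lexicographically $k$-th word of $Z_j$ as its value.

*Correctness.* If a counterexample with this length and marking exists, the guesses can follow it. The algorithm then accepts within $m+1$ rounds.

Conversely, suppose it accepts. Choose the pieces independently and uniformly from the sets $Z_j$ of the last round. The result is always a $J$-counterexample. By Lemma 1, conditionally on all other pieces, an unknown piece occurs twice with probability less than $1/m$. So for some choice, every unknown piece occurs only once. Every field outside $J$ contains an unknown piece. Hence this choice is a counterexample.

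*Space.* Assume first that the letters of known pieces are supplied by an oracle. By Lemma 2 with $I=J$, every reachable $F_t$ has a *code* consisting of $t$, of $n$ prefixes of words $v_i$, and of $n+1$ simultaneous sets. A prefix is specified by its field and its length. The code denotes the configurations reached from the given sets at $t_0,\dots,t_n$ by reading the intervening prefixes.

Codes and configurations have polynomially many bits. Whether a configuration belongs to a coded set is a reachability question, decidable in polynomial space. We represent each set by its least code. A transition of $\mathcal D$ is computed by trying all codes and comparing the sets one configuration at a time.

The number of paths between two states of $\mathcal D$, truncated at $m\ell$, is computable in polynomial space. One sums over the state at the middle position and recurses, to depth $O(\log\ell)$. These counts implement the tests in the algorithm. They also give any requested letter of the $k$-th word of $Z_j$, by following that word from left to right.

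Finally, keep the guesses of all rounds, and answer oracle calls by recomputation. The procedure for one round calls only procedures for earlier rounds. These calls are nested at most $m+1$ deep, and every level obeys the same polynomial space bound. This proves the upper bound for inclusion, and hence for equality.

*Hardness.* It is PSPACE-complete to decide whether deterministic automata $A_1,\dots,A_k$ over $\{a,b\}$ accept no common word [13]. Let $P$ and $Q$ accept, respectively,

$$[\#]\#^{k-1}\{a,b\}^*\qquad\text{and}\qquad\bigcup_{i=1}^k\#^{i-1}[\#]\#^{k-i}\bigl(\{a,b\}^*\setminus L(A_i)\bigr).$$

Both languages have deterministic automata of polynomial size. We always have $Q\sqsubseteq P$, and $P\sqsubseteq Q$ holds iff $\bigcap_iL(A_i)=\emptyset$. □

Taking $L(A_i)=(a^{p_i})^+$, where $p_i$ is the $i$-th prime, gives shortest counterexamples of length $2^{q^{\Omega(1)}}$. So Theorem 1 is optimal up to the polynomial in the exponent.

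## 4 Island Wrappers

We return to the wrappers of [7]. Their negated predicates can make the corresponding automata exponentially large. Nevertheless, the complexity of comparing them does not increase.

### 4.1 Comparing Island Wrappers

For $A\subseteq\Sigma^+$, let $nc(A)$ be the set of nonempty words with no factor in $A$. By the rules in [7, Figure 3], an island wrapper with left anchor languages $L_i$ and right anchor languages $R_i$ extracts the contents of the encodings in

$$\Sigma^+\,L_1\,[_1\,nc(R_1)\,]_1\,R_1\ \ nc(L_2)\,L_2\,[_2\,nc(R_2)\,]_2\,R_2\ \cdots\ nc(L_n)\,L_n\,[_n\,nc(R_n)\,]_n\,R_n\,\Sigma^+.\tag{2}$$

**Theorem 3**

1. *If the anchor languages are given by nondeterministic finite automata, inclusion and equality of views of island wrappers are PSPACE-complete. A failure of inclusion is witnessed by a document of singly exponential length.*
2. *If the anchor languages are context-free, both problems are undecidable.*

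*Proof.* Let the anchor automata of the two wrappers have $k$ states in total, where we may assume $k\ge2n$. Build automata for (2) by concatenating one part for each factor.

For $nc(A)$, use a deterministic part with a separate initial state. After reading $u\neq\varepsilon$, it is in the set $X_u$ of states that the automaton for $A$ reaches on nonempty suffixes of $u$. It blocks if this set contains a final state, and otherwise $X_u$ is accepting. Altogether there are $\nu=2^{O(k)}$ states. Transitions can be tested in polynomial time, and each state determines the brackets read.

We claim that (N1) and (N2) hold with $\log N$ polynomial in $k$.

For (N2), fix a document and a position $t$. The sets $X_{D[\sigma,t]}$ form a chain as $\sigma$ varies. A simultaneous set therefore has at most $k+2$ members in each part. It can be written as a list of polynomial size.

For (N1), we use the following fact (cf. [12]). The powers of a Boolean matrix of dimension $\nu$ are periodic from exponent $\nu^2$ on, with period the least common multiple of the periods of its strongly connected components that contain cycles. Here the period of a component is the greatest common divisor of its cycle lengths.

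Each component of $\delta_p$ lies in one part. In a part for an anchor language or for $\Sigma^+$, its period is at most $k$. In a part for $nc(A)$, reading $p^j$ from a set $X$ either blocks or leads to the union of $X_{p^j}$ and the image of $X$ under $p^j$ in the automaton for $A$. The first set increases with $j$ and becomes constant. The second eventually has a period dividing $k!$. So all periods divide $k!$, and $\omega=\nu^2k!$ satisfies (N1).

The length bound now follows from (1). The algorithm of Section 3.4 still uses polynomial space if transitions are computed on demand and simultaneous sets are stored as lists.

For the lower bounds, let $A\subseteq\{a,b\}^*$. Consider the wrapper of arity $1$ with $L_1=\#A\#$ and $R_1=\{\#\}$. For $w\in\{a,b\}^*$, its view of $a\#w\#a\#a$ is $\{a\}$ if $w\in A$, and empty otherwise. Its views therefore include, or equal, those of the corresponding wrapper for $\{a,b\}^*$ iff $A=\{a,b\}^*$. Universality is PSPACE-hard for nondeterministic finite automata and undecidable for context-free grammars. □

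### 4.2 Learning without Marks

An *unmarked informant* lists all pairs of a document and a tuple of strings, labelled according to membership in the target view. It contains no positions. The length bounds tell a learner when it has seen enough.

**Corollary 1** *Given a bound on the size of the target, one algorithm identifies the view of any regular wrapper, or of any island wrapper with regular anchors, from an unmarked informant. It outputs a single hypothesis and stops.*

*Proof.* Compute the length bound (1) for two wrappers of the given size. Wait until every tuple of factors of every document up to that length has been labelled. Output a wrapper within the size bound that agrees with these labels. By Theorems 1 and 3, it agrees with the target on all documents. □

## 5 Conclusions

The correctness criterion of [7], equality of extracted strings, is decidable for island wrappers with regular anchors and undecidable for context-free anchors. In the regular case it is PSPACE-complete, and the same holds for all regular wrappers, with any number of possibly overlapping fields. Forgetting positions thus leaves the complexity unchanged for nondeterministic automata. For deterministic automata it raises the complexity from NL to PSPACE-complete.

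Two questions remain open. For island wrappers with explicitly listed finite anchor languages, we have an upper bound of PSPACE but no matching lower bound. We also do not know whether the results extend to wrappers on trees whose extracted subtrees are compared by value.

## References

1. D.C. Cooper, 'Theorem proving in arithmetic without multiplication', *Machine Intelligence*, **7**, 91–99, (1972).
2. K. Culik II and J. Karhumäki, 'The equivalence of finite valued transducers (on HDT0L languages) is decidable', *Theoretical Computer Science*, **47**, 71–84, (1986).
3. J. Doleschal, B. Kimelfeld, W. Martens, Y. Nahshon, and F. Neven, 'Split-correctness in information extraction', in *Proc. PODS*, pp. 149–163, (2019).
4. R. Fagin, B. Kimelfeld, F. Reiss, and S. Vansummeren, 'Document spanners: A formal approach to information extraction', *Journal of the ACM*, **62**(2), (2015).
5. N.J. Fine and H.S. Wilf, 'Uniqueness theorems for periodic functions', *Proc. American Mathematical Society*, **16**, 109–114, (1965).
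6. D.D. Freydenberger and M. Holldack, 'Document spanners: From expressive power to decision problems', *Theory of Computing Systems*, **62**, 854–898, (2018).
7. G. Grieser, K.P. Jantke, S. Lange, and B. Thomas, 'A unifying approach to HTML wrapper representation and learning', in *Proc. Discovery Science*, (2000).
8. G. Grieser and S. Lange, 'Learning approaches to wrapper induction', in *Proc. FLAIRS*, (2001).
9. T.V. Griffiths, 'The unsolvability of the equivalence problem for Λ-free nondeterministic generalized machines', *Journal of the ACM*, **15**, 409–413, (1968).
10. C. Hancart, 'On Simon's string searching algorithm', *Information Processing Letters*, **47**, 95–99, (1993).
11. V. Havlena, M. Hečko, L. Holík, and O. Lengál, 'Negated string containment is decidable', arXiv:2506.22061, (2025).
12. K.H. Kim, *Boolean Matrix Theory and Applications*, Marcel Dekker, (1982).
13. D. Kozen, 'Lower bounds for natural proof systems', in *Proc. FOCS*, pp. 254–266, (1977).
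14. S. Lange, G. Grieser, and K.P. Jantke, 'Extending elementary formal systems', in *Proc. Algorithmic Learning Theory*, (2001).
15. F. Maturana, C. Riveros, and D. Vrgoč, 'Document spanners for extracting incomplete information: Expressiveness and complexity', in *Proc. PODS*, (2018).
16. M.L. Schmid and N. Schweikardt, 'Refl-spanners: A purely regular approach to non-regular core spanners', arXiv:2010.13442, (2020).
17. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, (1986).
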